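\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\barn}{\bar N}
\newcommand{\RP}{\mathcal{P}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}

\title{A short proof of the regret bound for\\ scheduling jobs with stochastic holding costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of serving $N$ jobs of length $S$ on one server while learning their mean holding costs. Lee and Vojnovic proved that their preemptive-then-nonpreemptive empirical $c\mu$ rule has expected regret $O(\max\{NS^{2/3}(\log NS)^{1/3},N^{3/2}S^{1/2}(\log NS)^{1/2}\})$. We prove this theorem in about a page, for the same algorithm and under the same assumptions. The proof applies optional stopping to each pair of jobs at the moment their order is decided, and then applies Jensen's inequality. It needs no confidence intervals, clean event, or union bound over time. Replacing Jensen's inequality by H\"older's removes the logarithm from the second term. We also give short proofs of the accompanying lower bound and of the guarantee for the refined algorithm.
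\end{abstract}

\tableofcontents

\section{Introduction}

We consider a server that must complete a given collection of jobs. A job generates a random cost in every time slot that it spends in the system. The mean of this cost depends on the class of the job and is unknown. Expensive jobs should leave first, so the scheduler has to rank the jobs while it is already serving them.

Lee and Vojnovic~\cite{LV} introduced this model, with applications such as content moderation and medical triage in mind. Their policy follows the largest empirical cost. It may preempt during a short initial phase and never does so afterwards. Their main theorem~\cite[Theorem~3.1]{LV} bounds its regret against a scheduler that knows the means. Our purpose is to give a simpler proof of that theorem.

\subsection*{Related work}

With known means, the optimal schedule is given by Smith's rule, also called the $c\mu$ rule~\cite{Smith}. Scheduling with unknown service rates is studied in~\cite{KAJS,Merlis} and, more recently, in~\cite{CBL}. For unknown holding costs, we know of no proof of the theorem besides that of Lee and Vojnovic. Our comparisons and statement numbers refer to the extended arXiv version of their paper.

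Their proof~\cite[Appendices~A--C]{LV} records the costs of each class on a tape and takes a union bound over all sample sizes to obtain a clean event. The complement of this event is handled separately. A counting argument for permutations then expresses the regret through misordered pairs. Finally, confidence widths are summed by splitting each class into halves and treating several cases. This last step also yields a class-dependent bound. It can be shortened if only the theorem is wanted, but the other steps remain.

The tools we use are standard. Accounting for delays pair by pair is familiar from~\cite{MPT}, and it is used for learning in~\cite{Merlis}. Our Lemma~\ref{lem:identity} is Lemma~B.1 of~\cite{LV}, proved in this way. Exponential supermartingales go back to Ville and Wald; see~\cite{Howard}. They give pairwise confidence bounds for ranking in~\cite{TopRank}, and related martingale methods control adaptively chosen sample means in~\cite{SRR}. Bounding a maximum by Jensen's inequality is a textbook device~\cite{BLM}, and H\"older-type bounds on selection effects appear in~\cite{JHW}. For the companion results we use the methods of Le Cam and Assouad~\cite{Yu} and the peeling argument of~\cite{GC}.

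\subsection*{Summary of contributions}

The simplification rests on one observation. The order of two jobs is decided at a single stopping time, and only one size of estimation error matters for that decision: half the gap between their means. This number is deterministic, so it can serve as the parameter of an exponential supermartingale. Accuracy of the estimates at other times is never needed.

In Section~\ref{sec:pn} we state the main theorem with explicit constants. \emph{Its entire proof is Appendix~\ref{app:main}}, which uses no result of~\cite{LV} and nothing from the later appendices.

The rest of the paper shows that the shorter route loses no information. Sections~\ref{sec:lb} and~\ref{sec:refined} cover the other two theorems of~\cite[Section~3]{LV}. In Section~\ref{sec:ext} we remove a logarithm from the main theorem and recover the class-dependent bounds.

\section{Problem formulation}

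There are $I$ classes, and class $i$ starts with $N_i\ge1$ jobs. Each job needs $S$ slots of service, where $S$ is a positive integer. This is the setting of~\cite[Section~3]{LV}, in which the common service rate is normalized to $\mu=1$. Logarithms are natural, and we write
\[
N=\sum_iN_i\ge2,\qquad N_{\min}=\min_iN_i,\qquad \barn=N-\max_iN_i,\qquad L=\log NS .
\]

In slot $t$, every job $a$ still present incurs a cost $X_{a,t}$. The scheduler sees these costs and then serves one job. The costs are independent. For a job of class $i$ they have mean $c_i\in[0,1]$ and satisfy
\begin{equation}\label{eq:subg}
\E\exp\bigl(\lambda(X_{a,t}-c_i)\bigr)\le\exp(\lambda^2/2)\qquad\text{for all }\lambda\in\mathbb R .
\end{equation}
Let $K_{i,t}$ be the number of class $i$ costs observed in slots $1,\dots,t$, and let $\hat c_{i,t}$ be their average. Let $\mathcal F_t$ be generated by the $X_{a,s}$ with $s\le t$ and by the scheduler's independent random seed. The set of jobs present in slot $t$ is $\mathcal F_{t-1}$-measurable.

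\emph{Throughout, the indices $n$ and $\ell$ number the jobs in order of completion.} Let $d_n$ be the mean cost of job $n$ and $T_n$ its completion time. By the measurability just noted, the expected total cost is $\E\sum_nd_nT_n$. The $c\mu$ rule serves the jobs one after another in decreasing order of mean cost; let $C^*$ be its expected cost. The \emph{expected regret} of a policy is $\E R$, where
\[
R=\sum_nd_nT_n-C^* .
\]

\section{Algorithms and regret bounds}

\subsection{Preemptive-then-nonpreemptive empirical $c\mu$ rule}\label{sec:pn}

The algorithm has an integer parameter $0\le\tau<S$, the length of its preemption phase.

\begin{quote}
\textbf{Algorithm 1}~\cite{LV}. In slots $1,\dots,\tau+1$, and in each slot that follows a completion, select a job from an unfinished class with the largest $\hat c_{i,t}$, breaking ties arbitrarily. In every slot, serve the job selected most recently.
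\end{quote}

The choice of $\tau$ made in~\cite{LV} can be written as
\begin{equation}\label{eq:tau}
\tau=\min\{\lfloor x\rfloor,\,S-1\},\qquad x=(S^2L/N_{\min})^{1/3}.
\end{equation}

\begin{theorem}[{\cite[Theorem~3.1]{LV}}, with explicit constants]\label{thm:main}
With $\tau$ as in~\eqref{eq:tau}, Algorithm~1 satisfies
\[
\E R\le 5\,NS^{2/3}(\log NS)^{1/3}+12\,N^{3/2}S^{1/2}(\log NS)^{1/2}.
\]
\end{theorem}

We obtain the theorem by substituting~\eqref{eq:tau} into the next bound.

\begin{lemma}\label{lem:main}
For every integer $0\le\tau<S$, Algorithm~1 satisfies
\[
\E R\le N\tau+4NS\sqrt{\frac{\log N}{N_{\min}(\tau+1)}}+8N^{3/2}\sqrt{S\log N}.
\]
\end{lemma}

The first term pays for preemption, the second for the choice of the first job, and the third for all later choices. The proof runs as follows. Misordering two jobs whose means differ by $\Delta$ costs $S\Delta$. If this mistake is made when the less observed of their two classes has $m$ samples, give it weight $\exp(m\Delta^2/8)$. Optional stopping shows that each pair contributes expected weight at most $2$. By Jensen's inequality, the largest value of $\Delta\sqrt m$ over all mistakes then has mean at most $4\sqrt{\log N}$. It remains to note that $m\ge(n-1)S$ when the $n$th job is chosen, and that $m\ge N_{\min}(\tau+1)$ for the first job.

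\subsection{Regret lower bound}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Fix $S$ and class sizes $N_1\ge\dots\ge N_I$ with $I\ge2$. For every policy, possibly randomized, some instance with Bernoulli costs has
\[
\E R=\Omega\Bigl(\max\Bigl\{\barn^{2/3}S^{2/3},\ \sqrt{NS}\,\sum_{i\ge2}\sqrt{N_i}\Bigr\}\Bigr).
\]
\end{theorem}

Since $\sum_{i\ge2}\sqrt{N_i}\ge\barn^{1/2}$, this contains~\cite[Theorem~3.3]{LV}, whose second term is $(N\barn S)^{1/2}$. The proof is in Appendix~\ref{app:lb}. For the first term it uses the two-group construction of~\cite{LV}. For the second term it perturbs the classes independently.

\subsection{Refined algorithm}\label{sec:refined}

The second algorithm of~\cite{LV} favors a largest class $i^*$. It uses the quantities
\[
\rho_{i,t}=\sqrt{3L/K_{i,t}},\qquad \UCB_{i,t}=\hat c_{i,t}+\rho_{i,t},\qquad \LCB_{i,t}=\hat c_{i,t}-\rho_{i,t}.
\]

\begin{quote}
\textbf{Algorithm 2}~\cite{LV}. Start with $\RP=\emptyset$. In each slot, first add to $\RP$, simultaneously, all unfinished classes $i\ne i^*$ with $\LCB_{i,t}>\UCB_{j,t}$ for some $j\in\RP\cup\{i^*\}$. A class leaves $\RP$ when it is finished. Selections take place in the same slots as in Algorithm~1. While $i^*$ is unfinished, select a class of $\RP$ with the largest $\hat c_{i,t}$, or select $i^*$ if $\RP$ is empty. Afterwards, select an unfinished class with the largest $\hat c_{i,t}$. Within each class, jobs are served one at a time until completion.
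\end{quote}

\begin{theorem}[{\cite[Theorem~3.6]{LV}}]\label{thm:refined}
With $\tau$ as in~\eqref{eq:tau}, Algorithm~2 satisfies
\[
\E R=O\bigl(\barn S^{2/3}(\log NS)^{1/3}+N^{1/2}\barn S^{1/2}(\log NS)^{1/2}\bigr).
\]
\end{theorem}

Confidence bounds are part of this algorithm, so its proof in Appendix~\ref{app:refined} has to examine them. The clean event in~\cite{LV} is estimated with the Hoeffding exponent for costs in $[0,1]$, which is four times the exponent guaranteed by~\eqref{eq:subg}. Our proof keeps their radius $\rho_{i,t}$ and assumes only~\eqref{eq:subg}.

\section{Extensions}\label{sec:ext}

Both results of this section are proved in Appendix~\ref{app:ext}.

\subsection{Removing a logarithm}

\begin{theorem}\label{thm:nolog}
With $\tau$ as in~\eqref{eq:tau}, Algorithm~1 satisfies $\E R\le5NS^{2/3}L^{1/3}+12N^{3/2}S^{1/2}$.
\end{theorem}

When every job forms its own class, Theorem~\ref{thm:lb} gives the lower bound $\Omega(N^{3/2}S^{1/2})$. In that case Algorithm~1 is therefore minimax optimal up to a constant factor whenever $N^3\ge SL^2$.

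\subsection{Class-dependent regret upper bounds}

Put $\beta(k)=\min\{I,\sqrt{I(1+\log k)},\sqrt{k/N_{\min}}\}$. The next statement implies Lemmas~3.2 and~3.7 of~\cite{LV}.

\begin{theorem}\label{thm:classes}
For every integer $0\le\tau<S$, Algorithm~1 satisfies
\[
\E R=O\Bigl(N\tau+NS\sqrt{\frac{\log N}{N_{\min}(\tau+1)}}+N\beta(N)\sqrt{S\log N}\Bigr),
\]
and, for $I\ge2$, Algorithm~2 satisfies
\[
\E R=O\Bigl(\barn\tau+\barn S\sqrt{\frac{L}{N_{\min}(\tau+1)}}+\bigl(\barn\beta(\barn)+\sqrt{IN\barn}\bigr)\sqrt{SL}\Bigr).
\]
\end{theorem}

\section{Conclusion and future work}

The regret of the empirical $c\mu$ rule can be bounded by examining each pair of jobs once, when their order is decided. We have treated equal deterministic service times, which is the setting of the main theorem. We have not revisited the heterogeneous, geometric, or instance-dependent bounds of~\cite[Section~4]{LV}. Our results also leave open the optimal dependence on $N$ of the $S^{2/3}$ term.

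\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Two basic tools}

For a policy that never idles, $T_\ell=\ell S+W_\ell$, where $W_\ell$ counts the slots before $T_\ell$ spent on jobs that finish after job $\ell$. For $n<\ell$, put $g_{n\ell}=\max\{d_\ell-d_n,0\}$.

\begin{lemma}\label{lem:identity}
We have $R=\sum_\ell R_\ell$, where $R_\ell=d_\ell W_\ell+S\sum_{n<\ell}g_{n\ell}$.
\end{lemma}

\begin{proof}
The policy pays $\sum_\ell d_\ell T_\ell=\sum_\ell d_\ell W_\ell+S\sum_\ell\sum_{n\le\ell}d_\ell$. Under the $c\mu$ rule, every job waits for its own service, and the cheaper job of each pair waits for the other. Hence $C^*=S\sum_\ell\sum_{n\le\ell}\min\{d_n,d_\ell\}$. Subtract.
\end{proof}

From slot $\tau+1$ on, the algorithm \emph{commits} to each job it selects, that is, it serves the job to completion. Let $t_n$ be the slot in which it commits to job $n$. For $n<\ell$, let $m_{n\ell}$ be the smaller of the sample counts, in slot $t_n$, of the classes of jobs $n$ and $\ell$.

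\begin{lemma}\label{lem:pair}
Algorithm~1 satisfies $\ \E\sum_{1\le n<\ell\le N}\bigl(\exp(m_{n\ell}\,g_{n\ell}^2/8)-1\bigr)\le N(N-1)$.
\end{lemma}

\begin{proof}
For a class $i$ and a real $\lambda$, define
\[
M_{i,t}(\lambda)=\exp\Bigl(K_{i,t}\bigl(\lambda(\hat c_{i,t}-c_i)-\lambda^2/2\bigr)\Bigr),\qquad M_{i,0}(\lambda)=1 .
\]
In slot $t$, each class $i$ job $a$ that is present multiplies this quantity by $\exp(\lambda(X_{a,t}-c_i)-\lambda^2/2)$. The set of these jobs is $\mathcal F_{t-1}$-measurable, so $M_{i,t}(\lambda)$ is a positive supermartingale by~\eqref{eq:subg}.

The sum has one term for each unordered pair of jobs, so it suffices to show that a pair fixed in advance contributes at most $2$ in expectation. A pair with equal means contributes nothing. Take two jobs in classes $i$ and $j$ with $\Delta=c_j-c_i>0$. Let $T\le NS$ be the first slot in which the algorithm commits to either job. This is a stopping time.

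The pair's term vanishes unless the class $i$ job is the one chosen at $T$. If it is chosen, then $\hat c_{i,T}\ge\hat c_{j,T}$, so $\hat c_{i,T}-c_i\ge\Delta/2$ or $\hat c_{j,T}-c_j\le-\Delta/2$. Accordingly,
\[
M_{i,T}(\Delta/2)\ge\exp(K_{i,T}\Delta^2/8)\qquad\text{or}\qquad M_{j,T}(-\Delta/2)\ge\exp(K_{j,T}\Delta^2/8).
\]
Thus the term never exceeds $M_{i,T}(\Delta/2)+M_{j,T}(-\Delta/2)$, whose mean is at most $2$ by optional stopping.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

Let $Z=\max_{n<\ell}g_{n\ell}\sqrt{m_{n\ell}}$. The terms in Lemma~\ref{lem:pair} are nonnegative, so Jensen's inequality gives
\begin{equation}\label{eq:Z}
\exp\bigl((\E Z)^2/8\bigr)\le\E\exp(Z^2/8)\le N^2,\qquad\text{and hence}\qquad \E Z\le4\sqrt{\log N}.
\end{equation}
Only the first $\tau$ slots can count towards $W_\ell$, and $d_\ell\le1$. Therefore
\begin{equation}\label{eq:perjob}
R_\ell\le\tau+SZ\sum_{n<\ell}m_{n\ell}^{-1/2}.
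\end{equation}
All jobs are present through slot $t_1=\tau+1$, so $m_{1\ell}\ge N_{\min}(\tau+1)$. Jobs $n$ and $\ell$ are present through slot $t_n$, so $m_{n\ell}\ge t_n\ge(n-1)S$. Since $\sum_{k\le N}k^{-1/2}\le2\sqrt N$, for each $\ell$ we get
\begin{equation}\label{eq:counts}
\sum_{n<\ell}m_{n\ell}^{-1/2}\le\frac1{\sqrt{N_{\min}(\tau+1)}}+2\sqrt{\frac NS}.
\end{equation}
Insert~\eqref{eq:counts} into~\eqref{eq:perjob}, sum over $\ell$, and apply~\eqref{eq:Z}.\qed

\subsection{Final step: substituting $\tau$}

By~\eqref{eq:tau}, we have $\tau\le x\le S^{2/3}L^{1/3}$ and $\tau+1\ge\min\{x,S\}$. Since $S^2L/N_{\min}=x^3$, it follows that
\begin{equation}\label{eq:plug}
S\sqrt{\frac{u}{N_{\min}(\tau+1)}}\le x+\sqrt{Su}\qquad\text{for }0\le u\le L .
\end{equation}
With $u=\log N$, Lemma~\ref{lem:main} gives $\E R\le5Nx+12N^{3/2}\sqrt{S\log N}$. This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

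Let the policy also observe $X_{a,t}$ for jobs that have left. This can only help it. We may then assume that it never idles, since filling idle slots delays no job and loses no observation.

We use a standard testing bound. Suppose that a uniformly random sign affects $k\ge1$ observations, which are Bernoulli with mean $1/2\pm\epsilon$, and that $k\epsilon^2\le1/32$. The Kullback--Leibler divergence between the two laws is
\[
2k\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16k\epsilon^2\le\frac12 .
\]
By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le1/2$. So every guess of the sign is wrong with probability at least $1/4$.

Call a job odd or even according to the index of its class, and give all odd jobs mean $1/2$. Let $Q$ be the number of even jobs. Since the class sizes are sorted,
\[
\barn/2\le Q\le\min\{\barn,N/2\},\qquad \sum_{i\text{ even}}\sqrt{N_i}\ge\frac12\sum_{i\ge2}\sqrt{N_i}.
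\]
For each term of the theorem, we bound the regret averaged over a random instance.

\paragraph{The second term.} Give each even class $i$ mean $1/2\pm\epsilon_i$, with independent uniform signs and $\epsilon_i=(32N_iNS)^{-1/2}$. Fix a job of an even class $i$ and an odd job. Their completion order is a guess of the $i$th sign, which affects $N_iNS$ observations. The pair is thus misordered with probability at least $1/4$. There are at least $N/2$ odd jobs, so Lemma~\ref{lem:identity} gives
\[
\E R\ge\frac N2\sum_{i\text{ even}}\frac{N_iS\epsilon_i}{4}=\Omega\Bigl(\sqrt{NS}\sum_{i\ge2}\sqrt{N_i}\Bigr).
\]

\paragraph{The first term.} Put $\epsilon=(32QS)^{-1/3}$, so that the required bound is $\Omega(Q\epsilon S)$. If $\epsilon S<1$, it follows from the second term, because $Q\le(N\barn)^{1/2}$. Otherwise let $T=\lfloor\epsilon S\rfloor$, and give all even jobs mean $1/2\pm\epsilon$ with one common uniform sign. Let $U$ count the slots among the first $T$ that are spent on jobs with the lower mean. The choice in each of these slots is a guess of the sign, and $QT\epsilon^2\le1/32$. Hence $\E U\ge T/4\ge\epsilon S/8$.

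Let $\ell$ be a job with the higher mean. If some job with the lower mean finishes before it, then $R_\ell\ge\epsilon S\ge U$. If none does, then $W_\ell\ge U$ because $T\le S$, and so $R_\ell\ge U/2$. At least $Q$ jobs have the higher mean, so $\E R\ge Q\epsilon S/16$.\qed

\section{Proof of Theorem~\ref{thm:refined}}\label{app:refined}

Define $t_n$ and $m_{n\ell}$ as in Appendix~\ref{app:main}. The bounds $W_\ell\le\tau$ and~\eqref{eq:counts} still hold. Let $\xi_i$ be the largest distance from $c_i$ to the interval $[\LCB_{i,t},\UCB_{i,t}]$ over $t\le NS$, and put $\xi=\sum_i\xi_i$.

\paragraph{Jobs in the largest class.} Let job $\ell$ belong to $i^*$. The preemption phase serves only the first job of $i^*$ and jobs of classes in $\RP$. None of these finishes after job $\ell$, so $W_\ell=0$.

If class $i$ enters $\RP$ on account of class $j$, then $c_j-c_i\le\xi_i+\xi_j$. Tracing entries backwards gives a chain of distinct classes ending at $i^*$, so $c_{i^*}-c_i\le2\xi$. Every job $n<\ell$ outside $i^*$ was selected from $\RP$. Hence $g_{n\ell}\le2\xi$.

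\paragraph{Other jobs.} Let job $\ell$ belong to a class $j\ne i^*$, and let job $n<\ell$ belong to a class $i\ne j$. We claim that $\LCB_j\le\UCB_i$ in slot $t_n$. This is clear if $i^*$ is finished or $j\in\RP$, since then $\hat c_j\le\hat c_i$. Otherwise $i\in\RP\cup\{i^*\}$ and $j\notin\RP$. If $\LCB_j>\UCB_i$ held, then $j$ would have entered $\RP$: on account of $i$ or, if $i$ has just entered, on account of the class that admitted $i$. This proves the claim, and therefore
\[
g_{n\ell}\le2\rho_{i,t_n}+2\rho_{j,t_n}+\xi_i+\xi_j\le4\sqrt{3L/m_{n\ell}}+\xi .
\]

At most $N\barn$ pairs of jobs lie in different classes. Writing $A$ for the set of jobs outside $i^*$, we obtain from Lemma~\ref{lem:identity} that
\begin{equation}\label{eq:refined}
R\le\sum_{\ell\in A}\Bigl(\tau+4S\sqrt{3L}\sum_{n<\ell}m_{n\ell}^{-1/2}\Bigr)+2N\barn S\xi .
\end{equation}
By~\eqref{eq:counts} and~\eqref{eq:plug}, the sum over $A$ is $O(\barn x+\barn\sqrt{NSL})$, as required.

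\paragraph{The last term of~\eqref{eq:refined}.} Fix $m,z>0$. Stop $M_{i,t}(z)+M_{i,t}(-z)$ at the first $t\le NS$ with $K_{i,t}\ge m$ and $|\hat c_{i,t}-c_i|\ge z$. Its value there is at least $e^{mz^2/2}$, so such a $t$ exists with probability at most $2e^{-mz^2/2}$.

Let $q=1+1/L$. If $\xi_i>y\ge0$, then for some $t$ and some integer $h\ge0$ we have $q^h\le K_{i,t}<q^{h+1}$ and $|\hat c_{i,t}-c_i|\ge y+\sqrt{3L/q^{h+1}}$. Hence
\[
\mathbb P[\xi_i>y]\le2\sum_{h\ge0}\exp\Bigl(-\frac{3L}{2q}-y\sqrt{3Lq^{h-1}}\Bigr).
\]
Integrate over $y$, using $L/q\ge L-1$ and $\sum_{h\ge0}q^{(1-h)/2}=Lq(\sqrt q+1)=O(L)$. This gives $\E\xi_i=O(\sqrt L\,(NS)^{-3/2})$, so
\begin{equation}\label{eq:error}
N\barn S\,\E\xi=O\bigl(\barn I\sqrt{L/(NS)}\bigr).
\end{equation}
Since $I\le N$, this is $O(\barn\sqrt{NSL})$.\qed

\section{Proofs of the results in Section~\ref{sec:ext}}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:nolog}}

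Since $e^v-1\ge v^2/2$ for $v\ge0$, Lemma~\ref{lem:pair} gives $\E\sum_{1\le n<\ell\le N}m_{n\ell}^2\,g_{n\ell}^4\le128N^2$. By H\"older's inequality and $m_{n\ell}\ge(n-1)S$,
\[
S\,\E\sum_{2\le n<\ell\le N}g_{n\ell}\le S\,(128N^2)^{1/4}\Bigl(N\sum_{k=1}^N(kS)^{-2/3}\Bigr)^{3/4}\le8N^{3/2}S^{1/2},
\]
where we used $\sum_{k\le N}k^{-2/3}\le3N^{1/3}$. The remaining terms in Lemma~\ref{lem:identity} are the $d_\ell W_\ell$ and those with $n=1$. By~\eqref{eq:Z} and~\eqref{eq:plug}, their expected sum is at most $5Nx+4N\sqrt{S\log N}$. Finally, $\log N\le N$.\qed

\subsection{Proof of Theorem~\ref{thm:classes}}

Only the terms with $n\ge2$ in~\eqref{eq:counts} need a better bound. Let $i(n)$ be the class of job $n$, and let $r_n$ count the jobs of that class numbered $n$ or higher. Every job numbered $n$ or higher is present through slot $t_n\ge nS/2$. Therefore
\begin{equation}\label{eq:rank}
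m_{n\ell}^{-1/2}\le\sqrt{\frac2{nS}}\,\bigl(r_n^{-1/2}+r_\ell^{-1/2}\bigr)\qquad(2\le n<\ell).
\end{equation}

Let $A$ be the set of all jobs for Algorithm~1, and the set of jobs outside $i^*$ for Algorithm~2. Put $k=|A|$. As $n$ increases within class $i$, the number $r_n$ runs through $N_i,\dots,1$. So $r_n^{-1/2}$ has average at most $2N_i^{-1/2}$ on that class, and $\sum_{\ell\in A}r_\ell^{-1/2}\le2\sqrt{Ik}$ by the Cauchy--Schwarz inequality.

Within a class, $r_n^{-1/2}$ increases while $n^{-1/2}$ decreases. By Chebyshev's sum inequality, the average of their product is at most the product of their averages. Thus
\[
\sum_{n\in A}(nr_n)^{-1/2}\le2\sum_{n\in A}(nN_{i(n)})^{-1/2}\le4\beta(k).
\]
The last step combines three bounds on the middle sum:
\begin{itemize}
\item It is at most $2I$, since each class contributes at most $2$.
\item It is at most $\sqrt{I(1+\log k)}$, by Cauchy--Schwarz and $\sum_{n\in A}1/N_{i(n)}\le I$.
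\item It is at most $2\sqrt{k/N_{\min}}$, since $N_{i(n)}\ge N_{\min}$.
\end{itemize}
At most one class lies outside $A$, and it adds at most $4$ to $\sum_n(nr_n)^{-1/2}$. Summing~\eqref{eq:rank} now gives
\[
S\sum_{\ell\in A}\ \sum_{2\le n<\ell}m_{n\ell}^{-1/2}\le4\sqrt{2S}\,\bigl(k\beta(k)+k+\sqrt{INk}\bigr),
\]
where $k\le\sqrt{INk}$. For Algorithm~1, combine this with~\eqref{eq:perjob}, \eqref{eq:Z}, and $\sqrt I\le\beta(N)$. For Algorithm~2, combine it with~\eqref{eq:refined}, \eqref{eq:error}, and $\barn I/\sqrt N\le\sqrt{IN\barn}$.\qed

\end{document}
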